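# Scheduling a stream of jobs with stochastic holding costs: a square-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

Jobs reach a single server in a Poisson stream. Each job has its own unknown mean holding cost, which can be learned only from the noisy costs that this job incurs. We study the long-run regret per job against the Gittins rule that is told every mean cost. With mean service time $S$ and load $\rho\ge 1/2$, the minimax regret is
$$\Theta\Big(\sqrt{S/(1-\rho)}\Big),$$
with no logarithmic gap. This holds for deterministic service, geometric service, and every service distribution whose mean residual life is $O(S)$. The upper bound is a case of a more general law. For every service distribution with finite variance and every load below one, a Gittins rule driven by increasing cost estimates has regret at most an absolute constant times the square root of the benchmark's mean response time. Thus the $S^{2/3}$ lower bound known for a batch of jobs does not carry over to a queue. The main tool is an additive bound on the loss of the Gittins rule when priorities change while jobs wait.

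## 1 Introduction

We consider a queue whose server does not know how urgent its jobs are. Every job incurs a random cost in each time step until it is completed, and the mean of this cost differs from job to job. A post awaiting content review is an example: its rate of views becomes apparent only as views accumulate. Old jobs do not reveal the mean cost of a new one, so learning never ends and has a price even in steady state. We determine this price.

Lee and Vojnovic [1] introduced this cost model and, as a first step, analyzed a batch of $N$ jobs that are all present at time zero. For deterministic service time $S$ and distinct unknown means, they bounded the total regret between $\Omega(\max\{N^{2/3}S^{2/3},NS^{1/2}\})$ and $\tilde O(\max\{NS^{2/3},N^{3/2}S^{1/2}\})$. For geometric service they obtained $\tilde O(N^{5/3}S^{2/3})$. The exponent $2/3$ balances the service wasted by preemption against the risk of committing to the wrong job.

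Arrivals change the problem in three ways. There is no common learning phase, since new jobs constantly compete with well-observed ones. A mistake delays future jobs as well as present ones, and so can be amplified by a factor $1/(1-\rho)$. Finally, even with deterministic service the optimal informed policy preempts, so a learning algorithm cannot simply stop preempting.

### Related work

When mean costs are known, the optimal policy in the M/G/1 queue is the Gittins rule, which generalizes the $c\mu$ rule. Scully and Harchol-Balter [2] give a general proof and a history. Learning parameters that are shared by many jobs is studied in [3] for service rates and in [4] for the size distribution. In these problems the loss per job vanishes as data accumulate. Argon and Ziya [5] and Lee, Namkoong and Zeng [6] assign priorities from an imperfect signal of each job's class. That signal does not improve during the wait.

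The closest model with arrivals is that of Gocmen, Lykouris, Sinha and Weng [7], in which the cost of a waiting job follows a known Markov chain. Their jobs need one period of service and abandon with positive probability in each period. They prove a suboptimality gap of order the square root of the system size, against the best policy with the same information. We consider one server, general service times and no abandonment, and our benchmark knows the mean costs.

A policy whose index is always within a fixed factor of the Gittins index is near-optimal [8], and robustness to mispredicted size distributions is studied in [9]. A uniform factor is too crude here, because the estimate for a new job is very inaccurate. Priorities that change during the wait make the problem a restless bandit. Optimality results for such queues include the diffusion limit of [10] and the two-class result of [11].

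We use several earlier ideas. Appendix B is a discrete form of the level decomposition of Scully, Grosof and Harchol-Balter [12, 2] and of Weber's prevailing charge [13]. Our confidence widths depend on a horizon, in the spirit of MOSS [14], and we check estimates by a test of power one, as in Robbins [15].

### Summary of contributions

In Section 3.1 we define the *increasing-weight Gittins rule*. With a parameter $\tau$, its regret per job is $O(\sqrt\tau+T^*/\sqrt\tau)$, where $T^*$ is the mean response time of the benchmark. The constant is absolute. The bound rests on Theorem 3.3, which controls the Gittins rule when each job's weight rises to its final value during the wait. The error term of that theorem involves neither the load nor the service distribution.

In Section 3.2 we prove a matching lower bound $\Omega(\sqrt{S/(1-\rho)})$ for regular service distributions. It holds even for policies that know the distribution of the mean costs. In Section 3.3 we show that ranking jobs by sample means can have regret $\Omega(\sqrt S/(1-\rho))$, even with geometric service. Section 4 gives two consequences of the upper bound. All remaining proofs are in the appendix.

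## 2 Problem formulation

Time is divided into slots $t=0,1,\dots$. The numbers of jobs that arrive at the start of the slots are independent Poisson variables with mean $\lambda$. Each job has

- a type $k$ from a countable set,
- a size $X\in\{1,2,\dots\}$,
- a mean holding cost $c\in[0,1]$, and
- costs $\xi_1,\xi_2,\dots$, where $\xi_n$ is incurred in its $n$th slot in the system.

These data are i.i.d. across jobs. Given $(k,c)$, the $\xi_n$ are i.i.d. with mean $c$ and satisfy $\mathbb E[e^{u(\xi_n-c)}]\le e^{u^2/2}$ for all real $u$. Given $k$, the size is independent of $(c,\xi_1,\xi_2,\dots)$. We write
$$S=\mathbb E[X],\qquad S_{\min}=\inf_k\mathbb E[X\mid k],\qquad \rho=\lambda S,$$
and assume that $\rho<1$ and $\mathbb E[X^2]<\infty$. Sizes known on arrival are covered by letting the type equal the size.

In each slot the scheduler sees the types of the new jobs and the costs incurred by all jobs present. It then gives one unit of service to at most one job. Preemption is allowed, and a job leaves once it has received $X$ units. The scheduler knows $\lambda$ and the law of $(k,X)$. It knows neither the mean costs nor their distribution.

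Let $\mathcal J_t$ be the set of jobs present in slot $t$. The cost per job of a policy $\pi$ is
$$C^\pi=\liminf_{n\to\infty}\frac1{\lambda n}\sum_{t<n}\mathbb E\Big[\sum_{j\in\mathcal J_t}c_j\Big].$$
For our algorithm and for the benchmark, the limit exists.

Let $\bar F_k(a)=\mathbb P[X>a\mid k]$. The *Gittins index* of a job of type $k$ that has received $a$ units is
$$G_k(a)=\sup_{b>a}\frac{\bar F_k(a)-\bar F_k(b)}{\sum_{a\le i<b}\bar F_k(i)}\in(0,1].$$
We write $G_j$ for the index function of job $j$, and $a_j(t)$ for the service it has received before slot $t$. The benchmark is the *informed Gittins rule*, which serves a job maximizing $c_jG_j(a_j(t))$. Every rule in this paper breaks ties by order of entry into the queue, with simultaneous entries ordered at random. For geometric service the benchmark is the $c\mu$ rule. For deterministic service it maximizes the ratio of $c_j$ to the remaining size.

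Let $C^*$ be the cost per job of the benchmark. Let $T^*$ be its stationary mean response time, where the response time of a job is the number of slots in which it is present. We define
$$\mathrm{Regret}^\pi=C^\pi-C^*.$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

## 3 Algorithms and regret bounds

Our algorithm replaces $c_j$ in the Gittins rule by a weight computed from the costs of job $j$. Three ideas determine this weight.

**Increasing weights.** A waiting job keeps producing observations, so an underestimate is corrected automatically. An overestimate may cause service that cannot be taken back. In heavy traffic this is expensive, because the benchmark uses the few cheapest jobs to hold most of the backlog. We therefore start from lower confidence bounds and never decrease a weight.

**Delayed admission.** The Gittins rule is sensitive to relative errors in the weights. A job becomes eligible for service only when its weight is likely to be correct up to a constant factor. This delay is long only for cheap jobs.

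**Ending above the true cost.** A job whose weight stays too low may wait for a very long time. We therefore keep testing each weight, so that it eventually settles slightly above the true mean.

### 3.1 Increasing-weight Gittins rule

Let $\tau=4^K$ for an integer $K\ge0$, and put
$$\eta=\tau^{-1/2},\qquad \theta(n)=\tau^{1/4}n^{-3/4}.$$

> **Algorithm 1: Increasing-weight Gittins rule**
>
> Each job has a weight $\ell$, initially $\eta$, which is updated from its own costs as they are observed.
>
> **Stage 1.** For $n=1,4,16,\dots,\tau$, let $L_n$ be the mean of the first $n$ costs minus $2\theta(n)$. Set $\ell\leftarrow\max\{\ell,L_n\}$. Admit the job at the first such $n$ with $L_n\ge\theta(n)$ or $n=\tau$.
>
> **Stage 2.** Use the later costs in consecutive rounds. Within a round, let $m_i$ be the mean of its first $4^i\tau$ costs. When $m_0$ is available, set $\ell\leftarrow\max\{\ell,m_0+8\eta\}$. At the first $i\ge1$ with $m_i>m_{i-1}+3\cdot2^{-i/2}\eta$, if there is one, end the round and start a new one.
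>
> **Service.** In each slot, after the updates, serve an admitted job maximizing $\ell_jG_j(a_j)$. Break ties by order of admission.

**Theorem 3.1.** *Let $\bar T=2\mathbb E[X^2]/(S_{\min}(1-\rho))$, and let $\tau$ be the power of four in $[\bar T,4\bar T)$. The regret of Algorithm 1 is*
$$O\left(\sqrt{\frac{\mathbb E[X^2]}{S_{\min}(1-\rho)}}\right).$$

For one type with deterministic or geometric service, the bound is $O(\sqrt{S/(1-\rho)})$. The theorem follows from the inequality $T^*\le\bar T$ and the next lemma.

**Lemma 3.2.** *For every $\tau=4^K$, the regret of Algorithm 1 is $O(\sqrt\tau+T^*/\sqrt\tau)$. In particular, it is $O(\sqrt{T^*})$ when $\tau$ is of order $T^*$.*

The second term arises because the final weight $w$ of a job exceeds $c$ by about $\eta$. The first pays for the admission delay and for the time that the weight takes to reach $w$. This last cost is the difficult one. We bound it by a result that does not depend on how the weights are produced.

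Suppose that each job carries a positive nondecreasing sequence $\ell(0),\ell(1),\dots$ that is eventually equal to a value $w$. Here $\ell(s)$ is its weight $s$ slots after it enters the queue. Jobs are i.i.d., and the sequence is independent of the size given the type. Define
$$\mathcal U=\{s\ge1:\ell(s)>\ell(s-1)\},\qquad \delta(s)=\frac{w^2}{\ell(s)}-\ell(s).$$
Let $\phi$ be nondecreasing with $\phi(0)=0$. Suppose that for every type $k$, real $v$ and integer $d\ge0$,
$$\mathbb E\Big[\mathbf 1\{w\le v\}\sum_{s\in\mathcal U}\min\{s,d\}\ \Big|\ k\Big]\le\phi(d)\,\mathbb P[w\le v\mid k].\tag{1}$$
This condition limits how often the weight changes. Let $T^\ell$ and $T^w$ be the stationary response times of a job under the Gittins rules that use the current weights and the final weights, respectively.

**Theorem 3.3.** *Under these assumptions,*
$$\mathbb E[wT^\ell]\le\mathbb E[wT^w]+\sum_{s\ge0}\big(2+\phi(s+1)-\phi(s)\big)\,\mathbb E[\delta(s)].$$

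When $\ell(s)$ is close to $w$, the error $\delta(s)$ is about $2(w-\ell(s))$. The loss is therefore governed by the area between the weight and its limit, with no amplification by congestion.

The proof, in Appendix C, starts by writing the loss as a sum over pairs of service units that conflict at some priority level $x$. Each conflict costs $1/(1-\rho_x)$, where $\rho_x$ is the load above that level. An invariant of the rule lets us charge all conflicts of a pair to the error of just one of its two jobs. It remains to show that, shortly after this job arrives, other work rises through level $x$ at a rate proportional to $1-\rho_x$. This cancels the amplification. The step is delicate because adding a job can make other jobs finish earlier. We show that it cannot do so for an older job whose weight stays constant.

This also suggests why the exponent $2/3$ disappears. In a batch, the server must choose between similar jobs while all of them are new. In a stream, such a choice falls within $s\ll S$ slots of a given arrival with probability only about $s/S$.

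### 3.2 Regret lower bound

For $\kappa\ge1$, we call the service times *$\kappa$-regular* if
$$S_{\min}\ge S/\kappa\qquad\text{and}\qquad\mathbb E[X-a\mid X>a,\,k]\le\kappa S$$
for all $k$ and all $a$ with $\bar F_k(a)>0$. Deterministic and geometric service times of one type are $1$-regular.

**Theorem 3.4.** *Let the service times be $\kappa$-regular and let $1/2\le\rho<1$. There is a two-point distribution of $c$, with $\xi_n\sim N(c,1)$, under which every policy has regret*
$$\Omega\Big(\sqrt{S/(1-\rho)}\Big).$$
*The constant depends only on $\kappa$, and the policy may know the distribution of $c$.*

Regularity implies $\mathbb E[X^2]\le2\kappa S^2$ (see Appendix E), so Theorem 3.1 gives $O(\kappa\sqrt{S/(1-\rho)})$. For every $\kappa$-regular service distribution and every $\rho\in[1/2,1)$, the minimax regret is therefore $\Theta(\sqrt{S/(1-\rho)})$, with constants depending only on $\kappa$.

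In the hard instance, a fraction $1-\rho$ of the jobs have mean cost zero, and the others have a mean cost of order $\sqrt{(1-\rho)/S}$. The benchmark postpones the first group. A learner needs a large multiple of $S/(1-\rho)$ slots to tell the groups apart, and it cannot afford to hold a typical job for that long.

### 3.3 The empirical $c\mu$ rule

With geometric service, preemption wastes nothing. It is then natural to serve the job with the largest sample mean, which is the preemptive empirical $c\mu$ rule of [1]. This rule has the wrong dependence on the load.

**Proposition 3.5.** *Let there be one type, with geometric service of integer mean $S$, and let $1-\rho\le2^{-10}$. There is an instance on which the preemptive empirical $c\mu$ rule has regret $\Omega(\sqrt S/(1-\rho))$. On that instance, this is also $\Omega(C^*)$.*

## 4 Extensions

### 4.1 Heterogeneous service times

Suppose that each type has deterministic or geometric service, and that the mean service times of the types differ by a factor of at most $\kappa$. Then $\mathbb E[X^2\mid k]\le2\,\mathbb E[X\mid k]^2$, so $\mathbb E[X^2]\le2\kappa S_{\min}S$. Theorem 3.1 gives regret $O(\sqrt{\kappa S/(1-\rho)})$. This holds for any number of types and any dependence of the mean cost on the type.

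### 4.2 Costs bounded away from zero

Suppose that $c\ge c_{\min}>0$, and let the service distributions be arbitrary with $\mathbb E[X^2]<\infty$. Let $T_0$ be the mean response time of the Gittins rule with unit weights. It is determined by quantities that the scheduler knows. The optimality statement in Lemma B.2 gives
$$c_{\min}T_0\le c_{\min}T^*\le C^*\le T_0.$$
By Lemma 3.2 with $\tau$ of order $T_0$, the regret is $O(\sqrt{T_0}/c_{\min})$. Hence the cost of Algorithm 1 is
$$\big(1+O(c_{\min}^{-2}T_0^{-1/2})\big)\,C^*.$$
For fixed $c_{\min}$, the algorithm is asymptotically optimal along any sequence of systems with $T_0\to\infty$.

## 5 Conclusion and future work

In a single-server queue with Poisson arrivals, learning each job's holding cost costs at most a constant times the square root of the mean response time. For regular service distributions, the resulting rate $\sqrt{S/(1-\rho)}$ is minimax optimal.

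We have not determined the minimax rate for heavy-tailed service times, which Theorem 3.4 does not cover. Our proof also uses Poisson arrivals and a single server. Arrivals in batches are a natural next case, since they combine our model with that of [1].

## Appendix A. The weight of one job

Run the updates of Algorithm 1 on the whole sequence $\xi_1,\xi_2,\dots$, regardless of when the job leaves. Let $n_0$ be the number of costs seen at admission, so that the admission delay is $D=n_0-1$. Let $\ell(s)$ be the weight after $n_0+s$ costs, and define $w$, $\mathcal U$ and $\delta$ as in Section 3.1. All probabilities in this appendix are conditional on $(k,c)$.

**Lemma A.1.** *Almost surely, $\mathcal U$ is finite and $w\ge c$. Moreover:*

*(a) $\mathbb E[w-c]=O(\eta)$.*

*(b) $\mathbb E[cD]=O(\sqrt\tau)$.*

*(c) $\mathbb E[\delta(s)]=O(\eta\min\{\zeta_s^{3/4},\zeta_s^2\})$, where $\zeta_s=\tau/(s+1)$.*

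*(d) Condition (1) holds with $\phi(d)=2d+\sum_{i=0}^K\min\{4^i,d\}$.*

*Proof.* Call a random variable *tame* if, for each $p\ge1$, its $L^p$ norm is bounded by a constant depending only on $p$. Sums and products of two tame variables are tame.

*Stage 1.* For $n=\tau4^{-i}$ with $0\le i\le K$, we have $n\theta(n)^2=2^i$ and $\theta(n)=2^{3i/2}\eta$. Let $Z_i$ be the absolute error of the mean of the first $n$ costs, divided by $\theta(n)$. Then $\mathbb P[Z_i>u]\le2\exp(-2^{i-1}u^2)$. By Minkowski's inequality,
$$M_1=\sum_iZ_i\qquad\text{and}\qquad M_2=\sum_i2^{3i/2}Z_i\mathbf 1\{Z_i>2\}$$
are tame. Every $L_n$ satisfies
$$c-(2+M_1)\theta(n)\le L_n\le c+M_2\eta.\tag{2}$$
The one-sided tail bound also gives
$$\mathbb P[L_n>c\text{ for some }n]\le\sum_{i\ge0}e^{-2^{i+1}}<\tfrac16.\tag{3}$$

*Stage 2.* Each round starts at a stopping time, so we may generate the rounds from independent copies of the cost sequence. The difference $m_i-m_{i-1}$ is centered and sub-Gaussian with variance proxy $3/(4^i\tau)$. A round therefore ends at step $i$ with probability at most $\exp(-\frac32 2^i)$, and it ends at all with probability less than $1/16$.

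Let $J$ be the first round that never ends. Let $N_r$ be the length of round $r$ if it ends, and zero otherwise. The event $\{J\ge r\}$ is independent of round $r$ and has probability at most $16^{1-r}$. Hence
$$M_3=\sum_{r\le J}\frac{|m_0^{(r)}-c|}{\eta}\qquad\text{and}\qquad M_4=2+\sum_{r\le J}\frac{N_r}\tau$$
are tame. The weight equals $w$ once $M_4\tau$ costs have been seen, so $\mathcal U$ is finite. In round $J$, the strong law of large numbers gives
$$c=\lim_im_i\le m_0+3\eta\sum_{i\ge1}2^{-i/2}\le m_0+8\eta\le w.$$

(a) By (2) and the update rule, $w-c\le(8+M_2+M_3)\eta$.

(b) If $D>0$, then $L_n<\theta(n)$ for $n=n_0/4$. By (2), $c\le(3+M_1)\theta(n)$. Since $n\theta(n)\le\sqrt\tau$, we get $cD\le4(3+M_1)\sqrt\tau$.

(c) Let $n$ be the largest power of four not exceeding $\min\{n_0+s,\tau\}$. Then $\ell(s)\ge L_n$ and $\theta(n)\ge\eta$. Thus $w-\ell(s)\le M\theta(n)$, where $M=10+M_1+M_2+M_3$. The admission rule and the initial weight $\eta=\theta(\tau)$ ensure that $\ell(s)\ge\theta(n_0)\ge\theta(n)$. Therefore
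$$\delta(s)=(w-\ell(s))\Big(2+\frac{w-\ell(s)}{\ell(s)}\Big)\le M(2+M)\,\theta(n)\,\mathbf 1\{s+1<M_4\tau\}.$$
If $s+1\le\tau$, then $n\ge(s+1)/4$, so $\theta(n)=O(\eta\zeta_s^{3/4})$. Otherwise $\theta(n)=\eta$, and the indicator is at most $M_4^2\zeta_s^2$. Taking expectations proves (c).

(d) A change of weight at the $4^i$th cost has $s\le4^i$, and Stage 2 makes at most $J$ changes. It suffices to show that
$$\mathbb E[J\,\mathbf 1\{w\le v\}]\le2\,\mathbb P[w\le v].$$
Both sides vanish if $v<\max\{c,\eta\}$, so assume otherwise. Let $Y=m_0^{(J)}+8\eta$. The variable $Y$, the variable $J$ and the costs of Stage 1 are independent. Since $Y\le w$, the left side is at most $\frac{16}{15}\mathbb P[Y\le v]$. On the other hand, $w\le v$ whenever every $L_n$ is at most $c$, $J=1$ and $Y\le v$. By (3),
$$\mathbb P[w\le v]\ge\tfrac56\cdot\tfrac{15}{16}\,\mathbb P[Y\le v].$$
The claim follows, and averaging over $c$ gives (1). ∎

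## Appendix B. An identity for the regret

Here each job has a *label*, which contains a weight $w\ge0$ and possibly other information. Jobs are i.i.d., and the label is independent of the size given the type. A policy may use the labels of jobs that have arrived. It sees no future arrivals, and it learns about sizes only through types and completions. It never idles while a job is present.

A *priority rule* ranks jobs by a function of their type, label, time since arrival and attained service. Busy periods are finite and do not depend on the rule. Each priority rule therefore has a stationary version, with slots indexed by $\mathbb Z$.

We use three standard facts.

- **Tagging** (the Mecke formula [16]). The expected sum of a nonnegative quantity over the jobs arriving in a given slot is $\lambda$ times its expectation for one independent job added to that slot. We call the added job *tagged*.
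- **Displacement** [16]. If every job of the stationary stream is delayed by a function of its own label, the resulting stream of jobs has the same law.
- **Moments** [17]. The stationary unfinished work $W(t)$ has a finite $p$th moment if $\mathbb E[X^{p+1}]<\infty$.

**Lemma B.1.** *For every type $k$ and every $a$ with $\bar F_k(a)>0$,*
$$\sum_{b\ge a}\bar F_k(b)\min_{a\le i\le b}G_k(i)=\bar F_k(a),$$
*where terms with $\bar F_k(b)=0$ are omitted.*

*Proof.* Consider the points $P_b=\big(\sum_{a\le i<b}\bar F_k(i),\ \bar F_k(a)-\bar F_k(b)\big)$ for $a\le b\le\infty$, and their least concave majorant. The index $G_k(b)$ is the largest slope from $P_b$ to a later point. If $P_b$ is on the majorant, this is the slope of the majorant just to the right of $P_b$. Otherwise $P_b$ lies below a linear piece that starts at some $P_i$ with $i<b$. Joining $P_b$ to the end of this piece shows that $G_k(b)\ge G_k(i)$.

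Hence $\min_{a\le i\le b}G_k(i)$ is the slope of the majorant between $P_b$ and $P_{b+1}$. The sum is the total rise of the majorant, which is $\bar F_k(a)$. ∎

Split job $j$ into *units* $(j,b)$ for $0\le b<X_j$. A unit is *pending* from the arrival of its job through the slot in which it is served. The *level* of a pending unit $u=(j,b)$ in slot $t$ is
$$z_u(t)=w_j\min_{a_j(t)\le i\le b}G_j(i).$$
Levels never decrease. A unit is *above* $x$ if its level exceeds $x$.

Let $\mathcal F_t$ consist of the arrival slots, types and labels of the jobs that have arrived by slot $t$, together with the earlier services and completions. Given $\mathcal F_t$, the size of a job $j\in\mathcal J_t$ has the law of $X$ conditioned on its type and on $X>a_j(t)$. Lemma B.1 therefore gives
$$\mathbb E\Big[\sum_{u\text{ pending in }j}z_u(t)\ \Big|\ \mathcal F_t\Big]=w_j\qquad(j\in\mathcal J_t).\tag{4}$$
If $W_x(t)$ is the number of pending units above $x$, it follows that
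$$\mathbb E\Big[\sum_{j\in\mathcal J_t}w_j\Big]=\int_0^\infty\mathbb E[W_x(t)]\,dx.\tag{5}$$

A unit $u$ *crosses* $x$ in slot $t$ if $z_u(t)\le x$ and either $u$ is served in slot $t$ or $z_u(t+1)>x$. In that case its job $j$ is the one served, and
$$z_u(t)=w_jG_j(a_j(t)).\tag{6}$$
A unit that arrives with level at most $x$ crosses $x$ exactly once. Other units never cross $x$.

Let $I_x(t)$ be the number of units that cross $x$ in slot $t$, and let $A_x(t)$ be the number that arrive above $x$ in that slot. Put
$$\rho_x=\mathbb E[A_x(t)],\qquad f(x)=\frac1{1-\rho_x}.$$
The function $f$ is nonincreasing, and in a stationary system
$$\mathbb E[I_x]=\rho-\rho_x\le1/f(x).\tag{7}$$

**Lemma B.2.** *Let $T$ be the stationary response time under a priority rule, and let $T^w$ be that under the Gittins rule with weights $w$. Then*
$$\mathbb E[wT]=\mathbb E[wT^w]+\frac1\lambda\int_0^\infty f(x)\,\mathbb E[I_xW_x]\,dx,$$
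*where $I_x$ and $W_x$ refer to the first rule. In particular, $\mathbb E[wT]\ge\mathbb E[wT^w]$.*

*Proof.* Let $V_x(t)$ be the number of units above $x$ that remain after the service in slot $t$. Then $W_x(t)=V_x(t-1)+A_x(t)$. If the system is not empty, then $V_x(t)+1=W_x(t)+I_x(t)$. Counting pairs gives
$$\binom{V_x(t)}2-\binom{V_x(t-1)}2=A_xV_x(t-1)+\binom{A_x}2+I_xW_x+\binom{I_x}2-V_x(t),\tag{8}$$
where the omitted time arguments equal $t$. If the system is empty, every term vanishes.

The left side is an increment of a stationary sequence, and it is at least $-W(t)$, which is integrable. Such an increment has mean zero, as one sees by truncating the sequence. Since $A_x(t)$ is independent of $V_x(t-1)$, we obtain
$$\mathbb E[W_x]=W_x^*+f(x)\,\mathbb E[I_xW_x],\qquad W_x^*:=\rho_x+f(x)\,\mathbb E\Big[\binom{A_x}2+\binom{I_x}2\Big].\tag{9}$$
The number of units that cross $x$ when a given unit is served depends only on the data of its job. Every unit is served once, so $W_x^*$ does not depend on the rule.

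Under the Gittins rule with weights $w$, equation (6) shows that $I_x>0$ forces every job to have $w_jG_j(a_j)\le x$. Hence $I_xW_x=0$ for that rule. Now integrate (9), and use (5) together with Little's law $\mathbb E[\sum_{j\in\mathcal J_t}w_j]=\lambda\mathbb E[wT]$. ∎

For $x<0$ all units are above $x$ and $I_x=0$. Then (9) gives
$$\mathbb E[W]=\frac\rho2+\frac{\lambda\mathbb E[X^2]}{2(1-\rho)}\le\frac{\lambda\mathbb E[X^2]}{1-\rho}.\tag{10}$$

## Appendix C. Proof of Theorem 3.3

The server uses the current weights, while levels are defined by the final weights $w$. Let $r_j(t)\ge1$ be the ratio of $w_j$ to the current weight of job $j$ in slot $t$. It is nonincreasing in $t$. For a unit $u$, let $r_u$ be the ratio of its job.

Two units *conflict at level $x$* if, in some slot, one of them crosses $x$ while the other is pending and above $x$. For a given pair and level, this happens in at most one slot. By (6), units of the same job never conflict.

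The number of conflicts at level $x$ in slot $t$ is $I_x(t)W_x(t)$. We give a pair of units the *cost* $\int f(x)\,dx$, where the integral is over the levels at which they conflict. By Lemma B.2, we must bound the expected cost of conflicts per job.

### C.1 Conflicts between two units

**Lemma C.1.** *Let $u$ and $v$ belong to different jobs, and let $t_0$ be the later of their arrival slots. Suppose that both are pending in slot $t_0$, that $z_u(t_0)\le z_v(t_0)=q$, and that they conflict at level $x$.*

*(a) If $x<q$, then $u$ crosses $x$ in a slot $t\ge t_0$ with $r_v(t)\ge q/x$.*

*(b) If $x\ge q$, then $u$ crosses $q$ in a slot $t\ge t_0$ with $r_v(t)\ge x/q$.*

*Proof.* Suppose that $u$ crosses some level in slot $t$ while $v$ is pending. By (6), the job served has priority $z_u(t)/r_u(t)$. The job of $v$ has priority at least $z_v(t)/r_v(t)$. Hence
$$z_v(t)\,r_u(t)\le z_u(t)\,r_v(t).\tag{11}$$
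If it is $v$ that crosses, the reverse inequality holds.

(a) The unit $v$ is already above $x$ in slot $t_0$. It is therefore $u$ that crosses $x$ in the slot $t$ of the conflict. By (11), $q\le z_v(t)\le z_u(t)r_v(t)\le x\,r_v(t)$.

(b) While both units are pending, define
$$\Phi(t)=\min\{z_v(t)r_u(t),\ z_u(t)r_v(t)\}.$$
We claim that $\Phi$ is nonincreasing. The ratios do not increase, and at most one of the two levels changes in a slot. If $z_u$ increases in slot $t$, then (11) gives
$$\Phi(t)=z_v(t)r_u(t)\ge z_v(t+1)r_u(t+1)\ge\Phi(t+1).$$
The case in which $z_v$ increases is symmetric.

Let $t_1$ be the slot of the conflict. By (11) or its reverse, $\Phi(t_1)$ is at least the level of the unit that does not cross. Thus $\Phi(t_1)>x$. By the end of slot $t_1$, the unit $u$ has been served or is above $x\ge q$. It therefore crosses $q$ in some slot $t\in[t_0,t_1]$, and
$$x<\Phi(t_1)\le\Phi(t)\le z_u(t)r_v(t)\le q\,r_v(t).\qquad∎$$

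We charge the cost of the pair to the job of $v$, resolving ties between the two levels by order of arrival. Define
$$\chi_u(x,y)=f(x)\,\mathbf 1\{u\text{ crosses }x\text{ in a slot }t\ge t_0\text{ with }r_v(t)\ge y\}.$$
Substitute $x=q/y$ in case (a) and $x=qy$ in case (b), and use $f(qy)\le f(q)$. The cost of the pair is then at most
$$q\int_1^\infty\big(y^{-2}\chi_u(q/y,y)+\chi_u(q,y)\big)\,dy.\tag{12}$$

### C.2 The effect of one more job

**Lemma C.2.** *Add one job in slot $0$. Let $i$ be a job that arrived before slot $0$ and whose weight is constant in slots $0,\dots,d-1$. Then the addition does not increase the service that $i$ receives in these slots.*

*Proof.* A superscript $+$ refers to the system with the added job. Let $s_m$ and $s_m^+$ be the $m$th slots, from slot $0$ on, in which $i$ is served in the two systems. Below, $j$ ranges over the jobs other than $i$ and the added job. Attained service is $0$ before arrival and $X_j$ after completion.

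We prove by induction on $m$ that, if $s_m^+<d$, then
$$s_m\le s_m^+\qquad\text{and}\qquad a_j(s_m)\le a_j^+(s_m^+)\ \text{ for all }j.$$
Put $b_j=a_j^+(s_m^+)$ and $s_0=-1$. We have $a_j(s_{m-1}+1)\le b_j$ for all $j$. For $m=1$ this holds because the systems agree before slot $0$. For $m>1$ it follows from the induction hypothesis.

Consider a slot $t$ with $s_{m-1}<t<s_m$ and $t\le s_m^+$. In this slot of the original system, $i$ has the same priority as in slot $s_m^+$ of the other system. Suppose that the original system serves a job $j$ with $a_j(t)=b_j$. Then $j$ is also present in slot $s_m^+$ of the other system, with the same attained service and a weight at least as large. It would outrank $i$ there, which is a contradiction. So the inequalities $a_j\le b_j$ are preserved through all these slots.

Suppose that $s_m>s_m^+$. The original server is then busy in each of the slots $0,\dots,s_m^+$, so
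$$s_m^++1\le m-1+\sum_j\big(b_j-a_j(0)\big).$$
The right side counts service that the other system performs in slots $0,\dots,s_m^+-1$, so it is at most $s_m^+$. This contradiction shows that $s_m\le s_m^+$. The preserved inequalities then give $a_j(s_m)\le b_j$. ∎

### C.3 Summing the charges

By stationarity, the expected cost of the conflicts in one slot equals the expected total charge to the jobs arriving in one slot. By tagging, the last term in Lemma B.2 is therefore the expected charge to a tagged job added in slot $0$.

Let $r(s)=w/\ell(s)$ be the ratio of the tagged job. For $y>1$, let $d(y)$ be the number of $s\ge0$ with $r(s)\ge y$. This number is finite, and $r(s)\ge y$ exactly when $s<d(y)$. Moreover,
$$\int_1^\infty(1+y^{-2})\,\mathbf 1\{s<d(y)\}\,dy=r(s)-\frac1{r(s)}=\frac{\delta(s)}w.\tag{13}$$
We split the charge according to the arrival slot of the other job.

**Jobs arriving in a slot $s\ge0$.** Here $t_0=s$. Condition on the data of the tagged job and on everything before slot $s$. This fixes $d(\cdot)$ and the levels $q=z_v(s)$ of the pending units of the tagged job.

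The other jobs arriving in slot $s$ bring, in expectation, $\rho-\rho_x$ units that will ever cross $x$. By (7), the conditional expectation of $\sum_u\chi_u(x,y)$ over their units is at most $\mathbf 1\{s<d(y)\}$. By (12), (13) and (4), their expected charge is at most
$$\mathbb E\Big[\frac{\delta(s)}w\sum_vz_v(s)\Big]\le\mathbb E[\delta(s)],\tag{14}$$
where $v$ ranges over the pending units of the tagged job.

**Jobs arriving before slot $0$.** Here $t_0=0$. Condition on the data of the tagged job. We claim that, for each $x$ and $d$, the expected number of units of earlier jobs that cross $x$ in slots $0,\dots,d-1$ is at most
$$(\rho-\rho_x)\,(d+\phi(d)).\tag{15}$$

First consider the jobs whose weight sequence is constant over these slots. The crossings of a job are determined by how far it has been served. By Lemma C.2, these jobs make no more crossings than they do without the tagged job. That system is stationary and independent of the tagged job. By (7), they contribute at most $d(\rho-\rho_x)$.

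Each remaining job has some $s\in\mathcal U$ for which its arrival slot plus $s$ lies in $\{1,\dots,d-1\}$. For a given $s$, at most $\min\{s,d\}$ negative arrival slots have this property. The total number of units of a job that ever cross $x$ is
$$N(x)=\sum_{0\le b<X}\mathbf 1\Big\{w\min_{0\le i\le b}G_k(i)\le x\Big\}.$$
The size is independent of the weight sequence given the type. By (1), the remaining jobs contribute at most
$$\lambda\,\mathbb E\Big[N(x)\sum_{s\in\mathcal U}\min\{s,d\}\Big]\le\phi(d)\,\lambda\,\mathbb E[N(x)]=\phi(d)(\rho-\rho_x).$$
This proves (15).

It follows that the conditional expectation of $\sum_u\chi_u(x,y)$ over the units of earlier jobs is at most
$$d(y)+\phi(d(y))=\sum_{s\ge0}\big(1+\phi(s+1)-\phi(s)\big)\mathbf 1\{s<d(y)\}.$$
By (12), (13), and (4) in slot $0$, their expected charge is at most
$$\sum_{s\ge0}\big(1+\phi(s+1)-\phi(s)\big)\,\mathbb E[\delta(s)].$$
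Adding (14) over all $s\ge0$ proves Theorem 3.3. ∎

## Appendix D. Proof of Theorem 3.1

### D.1 Proof of Lemma 3.2

Extend the arrivals to all of $\mathbb Z$, and take $(c,\xi_1,\xi_2,\dots)$ as the label of a job. The delay $D$ is a function of the label. By displacement, the admitted jobs form a stream with the same law as the arriving jobs. On this stream Algorithm 1 is the rule of Theorem 3.3, so its stationary cost per job is $\mathbb E[cD]+\mathbb E[cT^\ell]$.

This is also its cost from an empty start. The admitted stream from an empty start is a subset of the stationary one, and the two agree from slot $\tau$ on. The two queues coincide once the stationary queue empties after slot $\tau$. In both, the number of admitted jobs is at most $W(t)$, and these variables are uniformly integrable. The expected cost per slot therefore converges to its stationary value. The same argument applies to any priority rule.

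For the function $\phi$ of Lemma A.1(d), we have $\phi(s+1)-\phi(s)\le3+\max\{0,\log_4\zeta_s\}$. Theorem 3.3 and Lemma A.1(c) give
$$\mathbb E[wT^\ell]\le\mathbb E[wT^w]+O(\eta)\sum_{s\ge0}\big(5+\max\{0,\log_4\zeta_s\}\big)\min\{\zeta_s^{3/4},\zeta_s^2\}.$$
The sum is $O(\tau)$, so the last term is $O(\sqrt\tau)$.

Let $T^c$ be the response time when the informed Gittins rule is run on the admitted stream. Given the type and mean cost of the job, $T^c$ is independent of $w$. By Lemma B.2 and Lemma A.1(a),
$$\mathbb E[wT^w]\le\mathbb E[wT^c]=C^*+\mathbb E[(w-c)T^c]\le C^*+O(\eta T^*).$$
Finally, $c\le w$ and $\mathbb E[cD]=O(\sqrt\tau)$ by Lemma A.1. Hence
$$\mathbb E[cD]+\mathbb E[cT^\ell]\le C^*+O\big(\sqrt\tau+T^*/\sqrt\tau\big).\qquad∎$$

### D.2 The response time of the benchmark

It remains to prove that $T^*\le\bar T$. Call an attained service $a$ a *record* for type $k$ if $a=0$ or $G_k(a)<\min_{b<a}G_k(b)$. We bound separately the time that a job spends at records and away from them.

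Let $g(b)=\min_{0\le i\le b}G_k(i)$. By Lemma B.1, $1/\mathbb E[X\mid k]$ is the average of $g(b)$ over $b\ge0$, weighted by $\bar F_k(b)$. If $a$ is a record, the same lemma shows that $1/\mathbb E[X-a\mid X>a,k]$ is the corresponding average over $b\ge a$. Since $g$ is nonincreasing, a job at a record has expected remaining size at least $S_{\min}$.

The mean number of jobs at records is thus at most $\mathbb E[W]/S_{\min}$. By Little's law and (10), the mean time that a job spends at records is at most $\mathbb E[X^2]/(S_{\min}(1-\rho))$.

Now suppose that a job is served at a record in slot $t$, and needs $m$ units to reach its next record or to finish. Its index during these $m$ units is at least its index in slot $t$. It therefore continues to outrank all other jobs that were present in slot $t$. The $m$ units are completed within a busy period started by $m$ units and fed by the arrivals after slot $t$. By Wald's identity, this period has mean at most $m/(1-\rho)$. Summing over the records, the mean time spent away from records is at most $S/(1-\rho)$.

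Since $S\le\mathbb E[X^2]/S_{\min}$, we conclude that $T^*\le\bar T$. Theorem 3.1 now follows from Lemma 3.2. ∎

## Appendix E. Proof of Theorem 3.4

Constants in this appendix may depend on $\kappa$. Put $B=S/(1-\rho)$. Independently of its type and size, a job is *free* ($c=0$) with probability $1-\rho$, and *costly* ($c=\epsilon$) otherwise. Its costs are $N(c,1)$. We choose $\epsilon$ at the end. The costly jobs have load $\rho^2$.

**Moments.** Regularity gives $\mathbb E[(X-a)_+]\le\kappa S\,\mathbb P[X>a]$. Summing over $a\ge0$, first with weights $1$ and then with weights $a+1$, gives
$$\mathbb E[X^2]\le2\kappa S^2,\qquad\mathbb E[X^3]\le6\kappa^2S^3.$$
Let $A$ be the costly work that arrives in one slot. Then $\mathbb E[A^2]=O(S)$, $\mathbb E[A^3]=O(S^2)$, and
$$\mathbb E\binom A2=\frac{\lambda\rho\,\mathbb E[X(X-1)]+\rho^4}2\ge\frac{\rho^4S}2\ge\frac S{32}.$$
Let $V(t)=(V(t-1)+A(t)-1)_+$. This is the costly work left after slot $t$ when costly jobs have absolute priority, and no policy leaves less. Let $V$ have its stationary law. The calculation in (8) and (9) gives
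$$\mathbb E[V]=\frac{\mathbb E\binom A2}{1-\rho^2}\ge\frac B{64},\qquad\mathbb E[V]=O(B).\tag{16}$$
The second moment of $V$ is finite, so the increments of the stationary sequence $V(t)^3$ are integrable and have mean zero. Hence
$$3(1-\rho^2)\,\mathbb E[V^2]\le3\,\mathbb E[V]\,\mathbb E[(A-1)^2]+\mathbb E[A^3]+1,$$
and $\mathbb E[V^2]=O(B^2)$. Since $\min\{y,h\}\ge y-y^2/h$ for $y\ge0$, we can fix an integer $h$ with $B\le h=O(B)$ such that
$$\mathbb E[\min\{X,h\}]\cdot\mathbb E[\min\{V,h\}]\ge\frac S2\cdot\frac B{128}=\frac{SB}{256}.\tag{17}$$

**Reduction to policies that do not idle.** Let the policy keep observing the cost sequences of jobs that have left, without paying for them. This can only help it. Any policy can then be simulated by one that never idles. The new policy serves the job chosen in the simulation if that job is still present, and any other job otherwise. No job finishes later as a result. We may therefore assume that the policy does not idle.

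**The cost of serving a free job.** Fix a horizon $n$. Write $\langle Y\rangle=\frac1n\sum_{t<n}\mathbb E[Y(t)]$, and put
$$R_n=\frac1\lambda\Big\langle\sum_{j\in\mathcal J_t}c_j\Big\rangle-C^*.$$
The terms $o(1)$ below vanish as $n\to\infty$ with the instance fixed.

Take $w=c$ in Appendix B, sum (8) over $t<n$, and take expectations. Compared with (9), there are boundary terms from the final state and from the units not yet served. They are $O(1+\mathbb E[W(n-1)^2])$, which is bounded in $n$. Therefore
$$\langle W_x\rangle=W_x^*+f(x)\langle I_xW_x\rangle+o(1)$$
uniformly in $x$. All levels are at most $\epsilon$, so (5) gives
$$R_n=\frac1\lambda\int_0^\epsilon f(x)\langle I_xW_x\rangle\,dx+o(1).$$

Let $Q(t)$ be the number of pending costly units. Regularity implies $G_k(a)\ge1/(\kappa S)$. For $0\le x<\epsilon/(\kappa S)$ we thus have $W_x=Q$ and $\rho_x=\rho^2$, and $I_x$ is the indicator that a free job is served. Hence
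$$R_n\ge\frac{\epsilon}{2\kappa S\lambda(1-\rho)}\big\langle Q\,\mathbf 1\{\text{a free job is served}\}\big\rangle-o(1).\tag{18}$$

Add a tagged job in a uniformly random slot $t_0\in\{0,\dots,n-1\}$. Write $\mathbb E_0$ when it is free and $\mathbb E_1$ when it is costly. Let $Q^-(t)$ be the number of pending costly units of the other jobs, and put $\psi(y)=\min\{y,2h\}$. For an integer $H$ to be chosen, define
$$Z'=\sum_{t<n}\psi(Q^-(t))\,\mathbf 1\{\text{the tagged job is served in slot }t\},$$
and let $Z$ be the same sum restricted to $t<t_0+H$. Then $0\le Z\le Z'\le2hX$, where $X$ is the size of the tagged job. By tagging and (18),
$$R_n\ge\frac\epsilon{2\kappa S}\,\mathbb E_0[Z]-o(1).\tag{19}$$

**Costly jobs are served while other costly work waits.** Consider the potential $\sum_{y=1}^Q\psi(y)$. A costly job of size $X$ that finds $Q^\circ$ costly units raises it by $\sum_{m=1}^X\psi(Q^\circ+m)$. Serving a costly job with $m$ units left, while other jobs hold $Q^-$ costly units, lowers it by $\psi(Q^-+m)\le\psi(Q^-)+\psi(m)$. The final potential is at most $2hW(n-1)$. Summing over the horizon gives
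$$\sum_{\text{costly services}}\psi(Q^-)\ \ge\sum_{\text{costly arrivals}}\ \sum_{m=1}^X\big(\psi(Q^\circ+m)-\psi(m)\big)-2hW(n-1).$$
For an arrival in slot $t$, the inner sum is at least $\min\{X,h\}\min\{V(t-1),h\}$. These two factors are independent, and $V(t)$ converges in law to $V$. By tagging and (17),
$$\mathbb E_1[Z']\ge SB/256-o(1).\tag{20}$$

**Most of this service occurs early.** Let $\gamma$ be the probability that $t_0+H<n$ and the costly tagged job is still present in slot $t_0+H$. Then $C^*+R_n\ge\rho\epsilon H\gamma$. By Appendix D.2,
$$C^*\le\epsilon T^*\le4\kappa^2\epsilon B.\tag{21}$$
If $R_n\le\epsilon B$, it follows that $\gamma\le10\kappa^2B/H$. By the Cauchy–Schwarz inequality, $\mathbb E_1[Z'-Z]\le2h\sqrt{\mathbb E[X^2]\gamma}$. We can therefore fix $H=O(B)$, independently of $\epsilon$, $n$ and the policy, such that
$$\mathbb E_1[Z'-Z]\le SB/1024\qquad\text{whenever }R_n\le\epsilon B.\tag{22}$$

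**Change of measure.** Condition on the other jobs, on the randomness of the policy, and on the arrival slot, type and size of the tagged job. Then $Z$ is a function of the first $H$ costs of the tagged job. It is the same function whether this job is free or costly. The two laws of these costs have Kullback–Leibler divergence $H\epsilon^2/2$. By Pinsker's inequality, their total variation distance is at most $\epsilon\sqrt H/2$. Thus
$$|\mathbb E_0[Z]-\mathbb E_1[Z]|\le hS\epsilon\sqrt H.$$

Choose $\epsilon=B/(1024\,h\sqrt H)$. Then $\epsilon\le1$ and $\epsilon=\Omega(B^{-1/2})$. For each $n$, either $R_n>\epsilon B$, or (20) and (22) give $\mathbb E_0[Z]\ge SB/512-o(1)$. By (19),
$$\liminf_nR_n\ge\frac{\epsilon B}{1024\kappa}=\Omega(\sqrt B).\qquad∎$$

## Appendix F. Proof of Proposition 3.5

Use the instance of Appendix E with $\epsilon=S^{-1/2}$. The Gittins index is the constant $1/S$. Add a free tagged job to the stationary system in slot $0$. Lemma B.2 and tagging give
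$$\mathrm{Regret}\ge\frac\epsilon{2S}\,\mathbb E\Big[\sum_tQ(t)\,\mathbf 1\{\text{the tagged job is served in slot }t\}\Big].\tag{23}$$

Call another job a *rival* if it satisfies one of the following conditions.

- It arrives in one of the slots $-S,\dots,2S-1$.
- It arrives in a slot $-s<-S$, and the mean of the first $m$ terms of its cost sequence exceeds $2\epsilon$ for some $m\ge s$.

By the maximal inequality for the exponential martingale, a job arriving in slot $-s<-S$ is a rival with probability at most $e^{-s\epsilon^2/2}$. Since $\lambda\le1/S$, the number of rivals is Poisson with mean at most $5$. The rivals are independent of the remaining jobs.

Let $\mathcal E$ be the event that there is no rival and that the mean of the first $m$ costs of the tagged job exceeds $2\epsilon$ for every $m\in[S,2S]$. The second condition holds if the first $S$ costs sum to more than $6\sqrt S$ and all partial sums of the next $S$ costs are at least $-2\sqrt S$. By Kolmogorov's inequality,
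$$\mathbb P[\mathcal E]\ge e^{-5}\cdot\mathbb P[N(0,1)>6]\cdot\tfrac34=\Omega(1).$$
On $\mathcal E$, the tagged job outranks all others in slots $S,\dots,2S-1$ for as long as it is present. It therefore receives at least $\min\{X,S\}$ units before slot $2S$. Also, $\mathbb E[\min\{X,S\}]\ge S/2$.

Let $V'$ be the value of $V(-1)$ computed from the costly jobs that are not rivals. Removing jobs lowers $V(-1)$ by at most their total size, so (16) gives $\mathbb E[V']\ge B/64-5S$. Moreover, $Q(t)\ge V'-2S$ for $0\le t<2S$.

The variable $V'$, the size $X$ and the event $\mathcal E$ are independent. The expectation in (23) is thus at least
$$\mathbb P[\mathcal E]\cdot\frac S2\cdot\Big(\frac B{64}-7S\Big)=\Omega(SB),$$
where we used $B\ge2^{10}S$. The regret is $\Omega(\epsilon B)=\Omega(\sqrt S/(1-\rho))$. By (21) with $\kappa=1$, it is also $\Omega(C^*)$. ∎
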